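\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\gh}{\hat{\gamma}}
\newcommand{\comp}[1]{\overline{#1}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\median}{median}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{\bf Sign recovery with Lasso-Zero on fixed designs:
how straw reveals the smallest needles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
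We study the recovery of the signs of an $s$-sparse vector $\beta^0$ from
$y=X\beta^0+\epsilon$, where $X$ is a deterministic $n\times p$ matrix. Descloux and
Sardy proved that Lasso-Zero, run without its noise dictionaries, succeeds for some
threshold under a condition that forces the nonzero coefficients to be of order at least
$\sigma\sqrt{n/\log p}$. We analyze the complete estimator on every design with bounded
sparse eigenvalues. When $p$ and the order of these eigenvalues are proportional to $n$,
coefficients of the minimax order $\sigma\sqrt{\log p/n}$ suffice, for every support of
size up to a constant times $n$ and all but a fraction $1/p$ of the sign patterns. The
threshold uses neither $\sigma$ nor $s$. No incoherence, irrepresentability or randomness
of the design or support is assumed. For general $p$ we also find the sharp signal
strength at which Lasso-Zero recovers every sign pattern. Without dictionaries, no signal
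strength is sufficient over the same class of designs. The main step is a dimension-free
Harnack inequality for the active set of the Lasso.
\end{abstract}

\section{Introduction}

\subsection{Recovery of the signs of a sparse vector}

In a regression with more predictors than observations, one often wants to know which
predictors act on the response, and in which direction. In the linear model
\begin{equation}\label{model}
y=X\beta^0+\epsilon,\qquad X\in\R^{n\times p},\qquad \epsilon\sim N_n(0,\sigma^2I),
\end{equation}
this means estimating $\sign(\beta^0)$. The difficulty depends on the size $s$ of the
support $S^0$ of $\beta^0$ and on $\beta^0_{\min}=\min_{j\in S^0}\abs{\beta^0_j}$. If the
columns of $X$ have norm of order $\sqrt n$, no method is reliable unless
$\beta^0_{\min}$ is at least of order $\sigma\sqrt{\log p/n}$.

The Lasso \citep{tibshirani1996}, which solves
\begin{equation}\label{lasso}
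\min_{\beta\in\R^p}\ \tfrac12\norm{y-X\beta}_2^2+\lambda\norm{\beta}_1,
\end{equation}
finds the signs only under the restrictive irrepresentable condition \citep{zhao2006}.
\citet{descloux2021} proposed Lasso-Zero as an alternative. It appends a Gaussian matrix,
called a noise dictionary, to $X$ and fits $y$ exactly with minimal $\ell_1$-norm. It
then takes medians over several dictionaries and thresholds the result.

Their main theorem concerns the case with no dictionary, which is thresholded basis
pursuit (BP). Suppose that $X$ has rank $n$ and has the stable null space property:
$\norm{h_{S^0}}_1\le\rho\norm{h_{\comp{S^0}}}_1$ on $\ker X$, with $\rho<1$. They show
that some threshold recovers the signs if
\begin{equation}\label{old}
\beta^0_{\min}>\frac{2(3+\rho)}{1-\rho}\,\min\{\norm{\beta}_1 : X\beta=\epsilon\}.
\end{equation}
The minimum in \eqref{old} is at least $\norm{\epsilon}_2^2/\norm{X^T\epsilon}_\infty$.
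On every design with columns of norm $O(\sqrt n)$, the condition therefore asks for
coefficients of order at least $\sigma\sqrt{n/\log p}$. This exceeds the lower bound by a
factor $n/\log p$. Moreover, the threshold in their proof depends on the unobserved
noise, and the benefit of the dictionaries is shown only by simulation.

\subsection{Approach and contribution}

We treat Lasso-Zero with its dictionaries and its medians. The design is any fixed matrix
whose submatrices with $m$ columns are well conditioned, and $s$ may be a constant
fraction of $m$. The results are as follows.
\begin{enumerate}
\item If $m$, $n$ and $p$ are of the same order, then
$\beta^0_{\min}\gtrsim\sigma\sqrt{\log p/n}$ suffices for every support and almost every
sign pattern. The dictionaries have $O(n)$ columns and the threshold adapts to $\sigma$.
This removes the whole factor $n/\log p$.
\item For general $p$, the condition
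$\beta^0_{\min}\gtrsim\sigma\sqrt{(\log p+s\log(ep/m))/n}$ suffices for every sign
pattern. It is sharp for Lasso-Zero with the dictionary sizes considered here, so the
first result must exclude some patterns.
\item On the same class of designs, thresholded BP can fail at any signal strength.
\end{enumerate}

The first result is the main one. An $\ell_1$-penalty biases each coordinate by an amount
that depends on $\sign(\beta^0)$ and can reach $\sqrt s$ standard errors. If no variable
outside $S^0$ is active, the bias is linear in the signs and Hoeffding's inequality
controls it. Here a number of such variables proportional to $n$ can be active, and which
ones depends on the signs. The bias is then only a Lipschitz function on the discrete
cube, and such functions can fluctuate by $s^{1/4}$. We show that the effect of flipping
one sign can be cancelled by a bounded, adaptively chosen shift of the noise. The law of
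the active set thus changes little under each flip, and this makes the fluctuations of
the bias dimension-free.

\subsection{Related work}

\citet{tardivel2022} weakened the null space property to identifiability, which is
necessary and sufficient as the coefficients tend to infinity. \citet{descloux2022}
extended the theory to sparse corruptions. They too omit the dictionaries, and they need
$\beta^0_{\min}$ of order $\sigma\sqrt n$, which they suspect to be an artefact of the
proof. For i.i.d.\ Gaussian designs, the $\ell_2$ bounds of \citet{wojtaszczyk2010} and
\citet{wang2022} show that thresholded BP works at order $\sigma$ and, when $p$ is much
larger than $n$, at order $\sigma/\sqrt{\log(p/n)}$; see also \citet{kur2026}. For these
designs \citet{saligrama2011} reach the optimal order by adding a least-squares step on
fresh observations. The closest result with a dictionary is the Noise Collector of
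\citet{moscoso2020}, whose support guarantee assumes coherence at most $1/(3s)$.

For the Lasso on a fixed design, the order $\sigma\sqrt{\log p/n}$ is known under
coherence $O(1/s)$ \citep{lounici2008}. \citet{candes2009} obtain it for random signs,
but they also need a random support, coherence $O(1/\log p)$ and $s=O(n/\log p)$. Under
eigenvalue conditions alone, the guarantees for the thresholded Lasso carry an extra
factor $\sqrt s$ \citep{meinshausen2009,vandegeer2011}. The sup-norm bound of
\citet{bellec2022} uses the randomness of $X$, as does the oblivious model of
\citet{chen2026}. Concave penalties and their multistage relaxations do reach the optimal
order for all signs under sparse eigenvalue conditions \citep{zhang2010,zhang2013},
because they remove the bias. To our knowledge, it was not known that a thresholded
$\ell_1$ fit reaches it for typical signs on all such designs.

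Several ideas in the proof are borrowed. Deriving a Harnack inequality from a coupling
and a change of measure is the method of \citet{arnaudon2006} for diffusions. Our shift
is built by successive corrections, like the dual certificate of \citet{candes2005}. The
rotation invariance of the dual vector of a dictionary was used by \citet{moscoso2020}.
The principle that Gaussian columns act as additional Gaussian noise is familiar from
\citet{donoho2011}.

\subsection{Organization of the paper}

Section~\ref{sec:def} recalls the estimator and Section~\ref{sec:thr} gives a threshold
that adapts to $\sigma$. Section~\ref{sec:theory} contains the main theorem, its
consequence for $p$ proportional to $n$, and the lower bounds. Section~\ref{sec:disc}
lists what remains open. The longer proofs are in the appendices.

\medskip\noindent
\textbf{Notation:} $X_j$ is the $j$th column of $X$. For an index set $T$, we write
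$\comp T$ for its complement, and $X_T$, $h_T$ for the corresponding columns and entries.
We put $U=X/\sqrt n$ and $x_+=\max(x,0)$. Scalar functions act on vectors componentwise.

\section{Lasso-Zero}\label{sec:def}

Given a dictionary $G\in\R^{n\times q}$, the extended BP problem is
\begin{equation}\label{bp}
\min_{\beta\in\R^p,\ \gamma\in\R^q}\ \norm{\beta}_1+\norm{\gamma}_1
\qquad\text{s.t.}\qquad y=X\beta+G\gamma .
\end{equation}

\begin{defn}[\citealp{descloux2021}]\label{def}
Draw $G^{(1)},\dots,G^{(M)}\in\R^{n\times q}$ with i.i.d.\ $N(0,1)$ entries,
independently of the data. Let $(\bh^{(k)},\gh^{(k)})$ be any solution of \eqref{bp} for
$G=G^{(k)}$, and let $\bh^{\ell_1}_j=\median_k\bh^{(k)}_j$. The \emph{Lasso-Zero}
estimator $\bh^{\mathrm{lass0}}_\tau$ is obtained by hard or soft thresholding of
$\bh^{\ell_1}$, entries of absolute value at most $\tau$ being set to zero.
\end{defn}

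Thresholded BP is the case $(q,M)=(0,1)$. For $q>n$, the size of the dictionary enters
our results through
\[
\ell=\log(q/n).
\]

\section{Selecting the threshold}\label{sec:thr}

\citet{descloux2021} observed that the coefficients $\gh^{(k)}$ measure the noise level.
We follow this idea, with the $\ell_1$-norm in place of their median absolute deviation.
For a constant $a>0$, let
\begin{equation}\label{tauhat}
\hat\sigma=\sqrt{\ell/n}\ \median_k\norm{\gh^{(k)}}_1,
\qquad
\hat\tau=a\,\hat\sigma\sqrt{\log p/n}.
\end{equation}
Theorem~\ref{main} shows that $\hat\sigma$ is within a constant factor of $\sigma$,
however large the signal is.

\section{Theoretical results}\label{sec:theory}

\subsection{Analysis under the sparse Riesz condition}

We consider model \eqref{model} with $\sigma>0$ and $p\ge n$. The assumptions involve an
integer $m$, a number $K\ge1$ and two constants $c_0,C_0$.
\begin{enumerate}[A)]
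\item $X$ is deterministic, and $K^{-1}\norm{h}_2\le\norm{Xh}_2/\sqrt n\le K\norm{h}_2$
for all $h$ with at most $m$ nonzero entries.
\item $1\le s\le c_0m$.
\item $C_0\log(ep/m)\le\ell\le n/m$.
\end{enumerate}
Assumption A) is the sparse Riesz condition of \citet{zhanghuang2008}, and $K$ need not
be close to one. Assumption C) is a choice of $q$. Since A) remains true when $m$ is
decreased, one can lower $m$ to make room for this choice.

\begin{theorem}\label{main}
For every $K\ge1$ there are $c_0>0$ and $C_0\ge1$, depending only on $K$, with the
following property. Assume A), B) and C), and let $M\ge1$ and $\log p\le t\le c_0m$.
Consider either of two cases.
\begin{enumerate}[(i)]
\item The vector $\beta^0$ is fixed, and $\Delta=\sqrt t+\sqrt{\ell s}$.
\item The support and the magnitudes $\abs{\beta^0_j}$ are fixed. The signs are uniform
on $\{\pm1\}^{S^0}$ and independent of the noise and the dictionaries, and
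\[
\Delta=\min\bigl\{(q/n)^{C_0}\sqrt t,\ \sqrt t+\sqrt\ell\,(st)^{1/4}\bigr\}.
\]
\end{enumerate}
Let $\tau_0=C_0\sigma\Delta/\sqrt n$. If $\beta^0_{\min}>2\tau_0$, then with probability
at least $1-e^{-t}$,
\begin{equation}\label{conclusion}
\norm{\bh^{\ell_1}-\beta^0}_\infty\le\tau_0
\qquad\text{and}\qquad
\sigma/C_0\le\hat\sigma\le C_0\sigma .
\end{equation}
On this event, $\sign(\bh^{\mathrm{lass0}}_\tau)=\sign(\beta^0)$ for every
$\tau\in[\tau_0,\beta^0_{\min}-\tau_0)$.
\end{theorem}

Appendix~\ref{app:main} gives the proof. Assumptions A) and B) are stronger than the
stable null space property, which they imply by Lemma~\ref{lem:src}. Some strengthening
is unavoidable: that property involves only $\ker X$, so it survives when the rows of $X$
are multiplied by arbitrarily small numbers, and it cannot give a bound in terms of
$\sigma,n,p,s$. On the other hand, A) and B) do not imply the irrepresentable condition,
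even for most signs. The design in Appendix~\ref{app:ex} is an example.

\subsection{Sign consistency in the proportional regime}

When $p/n$ tends to a constant larger than one, \citet{descloux2021} derive from
\eqref{old} sign consistency for Gaussian designs with
$\beta^0_{\min}\gtrsim\sigma\sqrt n$ and $s\lesssim n/\log n$. In this regime
Theorem~\ref{main} gives the following.

\begin{corollary}\label{cor}
Fix $K,R\ge1$ and an integer $Q\ge Q_0(K,R)$. There are positive constants $a_0,c,n_0$,
depending only on $K,R,Q$, such that the following holds. Let $n_0\le n\le p\le Rn$, let
$X$ satisfy A) for some $m\ge n/R$, and take $q=Qn$, $M\ge1$ and $a\ge a_0$. Fix any
support and magnitudes with
\[
1\le s\le cn,\qquad \beta^0_{\min}\ge a_0\,a\,\sigma\sqrt{\log p/n}.
\]
Then, for uniformly random signs and the threshold \eqref{tauhat},
\[
\p\bigl(\sign(\bh^{\mathrm{lass0}}_{\hat\tau})=\sign(\beta^0)\bigr)\ge1-p^{-2}.
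\]
In particular, all but a fraction $1/p$ of the sign patterns are recovered with
probability at least $1-1/p$.
\end{corollary}

\begin{proof}
Choose $Q_0$ so that $\log Q\ge\max\{R,\,C_0\log(2eR\log Q)\}$ for all $Q\ge Q_0$. For
large $n$, A) and C) hold with $m$ replaced by $\lfloor n/\log Q\rfloor$, and B) holds if
$c$ is small. Apply case (ii) with $t=2\log p$, so that
$\tau_0\le C_0Q^{C_0}\sigma\sqrt{2\log p/n}$. Take $a_0=2C_0^2Q^{C_0}$. Then
$\beta^0_{\min}>2\tau_0$, and \eqref{conclusion} gives
$\tau_0\le\hat\tau<\beta^0_{\min}/2$. The last claim is Markov's inequality.
\end{proof}

For suitable $K$ and $R$, the hypothesis on $X$ holds with probability $1-O(e^{-cn})$
when the rows are i.i.d., centered and sub-Gaussian with a covariance whose eigenvalues
are bounded above and below. Suppose also that the law of $X$ is invariant under sign
changes of its columns, as for a Rademacher matrix. The random signs can then be absorbed
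into $X$, and sign consistency holds for every fixed sign pattern.

\subsection{Lower bounds}

The order in Corollary~\ref{cor} cannot be improved on any design. This is a standard
application of Fano's inequality, as in \citet{wainwright2009}.

\begin{prop}\label{fano}
Let $\max_j\norm{X_j}_2\le K\sqrt n$, $p\ge16$ and $1\le s\le p/2$. For every estimator
there is a support of size $s$ on which uniformly random signs, with all magnitudes equal
to $b=\sigma\sqrt{\log p/n}/(2K)$, are recovered with probability at most $1/2$.
\end{prop}

\begin{proof}
Fix $s-1$ indices and reveal their signs. Draw the last index and its sign uniformly
among the $2(p-s+1)\ge p$ possibilities. Each resulting law of $y$ has Kullback--Leibler
divergence at most $K^2nb^2/(2\sigma^2)=(\log p)/8$ from the law without the last
coefficient. The average probability of success is thus at most
$1/8+\log2/\log p\le1/2$.
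\end{proof}

The next result shows that neither the dictionaries nor the exceptional sign patterns can
be dispensed with.

\begin{prop}\label{example}
Let $K=2$, with $c_0$ small enough and $C_0$ large enough. Assume B), C), $s\ge2$ and
$\log p\le c_0m$, and let $S^0=\{1,\dots,s\}$. There are designs $X^\delta$,
$0<\delta\le1$, of rank $n$, satisfying A) and the stable null space property for every
$\rho\in(0,1)$, for which the following hold with absolute constants $c,C>0$.
\begin{enumerate}[(a)]
\item For every $\beta^0$ with support $S^0$, the probability that thresholded BP
recovers the signs for some $\tau$ tends to zero as $\delta\to0$.
\item Let $z\in\{\pm1\}^s$ and $\zeta=(s-1)^{-1/2}\sum_{i=2}^sz_i$. If
$\abs\zeta\ge C\sqrt{\log p}$, there is a $\beta^0$ with signs $z$ on $S^0$ and
$\beta^0_{\min}=c\sigma\abs\zeta\sqrt{\ell/n}$ such that, for any $M$, with probability
at least $1-1/p$ Lasso-Zero recovers the signs for no $\tau$.
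\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:ex}. Equal signs give $\abs\zeta=\sqrt{s-1}$.
Propositions~\ref{fano} and~\ref{example} together therefore show that case (i) of
Theorem~\ref{main}, with $t=\log p$, is sharp up to a constant factor.

\section{Discussion}\label{sec:disc}

On well-conditioned designs with $p$ proportional to $n$, the dictionaries turn a method
with no uniform guarantee into one that works at the minimax signal strength for typical
signs. The proof suggests why overfitting is useful. A dictionary with $O(n)$ columns
acts like a Lasso penalty of order $\sigma\sqrt n$, smaller than the customary
$\sigma\sqrt{n\log p}$, and at this level the noise can mask the effect of any single
sign. By Lemma~\ref{lem:sup}, the thresholded Lasso with such a penalty has the same
guarantee, although this penalty depends on $\sigma$.

Three questions remain. When $p/m\to\infty$, the bound in case (ii) is no longer of order
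$\sqrt{\log p}$, and we do not know its best form. The theorem needs $q/n$ to exceed a
constant, so it does not cover the choice $q=n$ used in the simulations of
\citet{descloux2021}. Finally, our constants are large and $a_0$ depends on the
conditioning of $X$. We have not analyzed the Monte Carlo calibration of the threshold
that these authors use in practice.

\appendix

\section{Proof of Theorem~\ref{main}}\label{app:main}

After two preliminary lemmas, Section~\ref{app:lasso} bounds the sup-norm error of the
Lasso. Section~\ref{app:dict} compares \eqref{bp} with the Lasso, and
Section~\ref{app:end} concludes. We write $S=S^0$ and, by homogeneity, take $\sigma=1$.
The letters $c,C$ denote positive constants that may depend on $K$ but never on
$c_0,C_0$, which are chosen last. Since $m\ge1/c_0$, we may take $m$ as large as needed.

We use Gaussian concentration \citep[Chapters 3 and 5]{boucheron2013}. If $Y$ is a
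centered $L$-Lipschitz function of a standard Gaussian vector, then $\E Y^2\le L^2$ and
$\p(Y\ge x)\le e^{-x^2/(2L^2)}$ for $x\ge0$. Integrating the tail gives
\begin{equation}\label{soft}
\E(\abs Y-x)_+^2\le4L^2e^{-x^2/(2L^2)}.
\end{equation}

\subsection{Consequences of the sparse Riesz condition}

Put $m_1=m/(16K^4)$. The first lemma is a standard robust null space inequality and its
dual form.

\begin{lemma}\label{lem:src}
Assume A) and let $\abs T\le m_1$.
\begin{enumerate}[(a)]
\item For all $h\in\R^p$, $\norm h_2\le2K\norm{Uh}_2+\norm{h_{\comp T}}_1/\sqrt{m_1}$.
\item For all $x\in\R^p$ there is $v\in\R^n$ with $\norm v_2\le2K\norm x_2$,
$(x-U^Tv)_T=0$ and $\norm{x-U^Tv}_\infty\le\norm x_2/\sqrt{m_1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Split $h$ into blocks $h^0,h^1,\dots$ of $m$ entries, in decreasing order of magnitude.
Then $\sum_{i\ge1}\norm{h^i}_2\le\norm h_1/\sqrt m$, and
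$\norm{h^0}_2\le K\norm{Uh}_2+K^2\sum_{i\ge1}\norm{h^i}_2$ by A). Hence
$\norm h_2\le K\norm{Uh}_2+\norm h_1/(2\sqrt{m_1})$. As
$\norm{h_T}_1\le\sqrt{m_1}\norm h_2$, (a) follows.

By (a), $\ip xh\le\norm x_2(2K\norm{Uh}_2+\norm{h_{\comp T}}_1/\sqrt{m_1})$ for all $h$.
The right side is the support function of the compact convex set
\[
\{U^Tv+x' : \norm v_2\le2K\norm x_2,\ x'_T=0,\
\norm{x'}_\infty\le\norm x_2/\sqrt{m_1}\},
\]
so this set contains $x$.
\end{proof}

For real $u>0$ and $0<k<m$, call $x\in\R^n$ \emph{$(u,k)$-flat} if
\[
\sum_{j=1}^p(U_j^Tx)^2\,\mathbf 1\{\abs{U_j^Tx}\ge u\}\le ku^2 .
\]
In that case at most $k$ indices have $\abs{U_j^Tx}\ge u$, and
\begin{equation}\label{flat}
\ip x{Uh}\le u\norm h_1+u\sqrt k\,\norm h_2\qquad\text{for all }h.
\end{equation}

\begin{lemma}\label{lem:flat}
Assume A).
\begin{enumerate}[(a)]
\item If $K^2\norm x_2^2\le ku^2$, then $x$ is $(u,k)$-flat.
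\item Let $V\in\R^n$ be a centered $L$-Lipschitz function of a standard Gaussian vector.
If $u^2\ge64K^2L^2\log(ep/k)$, then $V$ is $(u,k)$-flat with probability at least
$1-e^{-2k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\abs T\le m$ we have $\norm{U_T^Tx}_2^2\le ku^2<mu^2$. So fewer than $m$ indices
have $\abs{U_j^Tx}\ge u$, and we may take $T$ to be the set of these indices.

(b) The variable $Y=\max_{\abs T=m}\norm{(\abs{U_T^TV}-u/2)_+}_2$ is $KL$-Lipschitz. By
\eqref{soft},
\[
\E Y^2\le4pK^2L^2e^{-u^2/(8K^2L^2)}\le ku^2/16 .
\]
Hence $\p(Y\ge u\sqrt k/2)\le e^{-ku^2/(32K^2L^2)}\le e^{-2k}$. If $Y<u\sqrt k/2$, fewer
than $m$ indices have $\abs{U_j^TV}\ge u$, and the sum of $(U_j^TV)^2$ over them is at
most $4Y^2\le ku^2$.
\end{proof}

\subsection{The Lasso with prescribed signs}\label{app:lasso}

In this subsection we assume A), together with
\begin{equation}\label{kappa}
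s\le k_0:=m_1/(1000K^4),\qquad \kappa^2\ge C\log(ep/m),
\end{equation}
for a sufficiently large $C$. Let $w\sim N_n(0,I)$, and let $\mathcal Z$ be the set of
$z\in[-1,1]^p$ that vanish outside $S$. For $z\in\mathcal Z$, consider
\begin{equation}\label{lin}
\min_{h\in\R^p}\ \tfrac12\norm{w-Uh}_2^2+\kappa\ip zh+\kappa\norm{h_{\comp S}}_1 .
\end{equation}
By Lemma~\ref{lem:src}(a) with $T=S$, the objective is coercive, uniformly in $z$. A
vector $h$ is a minimizer if and only if $\theta=w-Uh$ satisfies
\begin{equation}\label{kkt}
U_S^T\theta=\kappa z_S,\qquad\text{and for }j\notin S,\qquad
\abs{U_j^T\theta}\le\kappa,\quad h_j\,U_j^T\theta=\kappa\abs{h_j}.
\end{equation}
Thus $\theta=\theta(w,z)$ is the projection of $w$ on the polyhedron
$\{\theta:U_S^T\theta=\kappa z_S,\ \norm{U_{\comp S}^T\theta}_\infty\le\kappa\}$, as for
the ordinary Lasso \citep{tibshirani2013}. In particular, $\theta$ and $Uh=w-\theta$ are
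unique and $1$-Lipschitz in $w$. Every minimizer is supported in the \emph{active set}
\[
A(w,z)=S\cup\{j:\abs{U_j^T\theta(w,z)}=\kappa\}.
\]
Let $\W$ be the symmetric set of $(\kappa/4,k_0)$-flat vectors. By
Lemma~\ref{lem:flat}(b), $\p(w\notin\W)\le e^{-2k_0}\le1/2$.

\begin{lemma}\label{lem:sparse}
For $w\in\W$ and $z\in\mathcal Z$, we have $\norm{Uh}_2\le9K\kappa\sqrt{k_0}$ and
$\abs{A(w,z)}\le m_1/2$. In particular \eqref{lin} has a unique minimizer $h(w,z)$.
\end{lemma}

\begin{proof}
By \eqref{kkt}, $\norm{Uh}_2^2+\kappa\norm{h_{\comp S}}_1=\ip w{Uh}-\kappa\ip zh$. With
\eqref{flat} and $\norm{h_S}_1\le\sqrt{k_0}\norm h_2$, this gives
\[
\norm{Uh}_2^2+\tfrac34\kappa\norm h_1\le\tfrac94\kappa\sqrt{k_0}\,\norm h_2 .
\]
So $\norm h_1\le3\sqrt{k_0}\norm h_2$, and Lemma~\ref{lem:src}(a) with $T=\emptyset$
yields $\norm h_2\le4K\norm{Uh}_2$. The first claim follows. By
Lemma~\ref{lem:flat}(a), $Uh$ is $(\kappa/2,324K^4k_0)$-flat. An active index outside $S$
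has $\abs{U_j^Tw}\ge\kappa/4$ or $\abs{U_j^TUh}\ge\kappa/2$. Therefore
$\abs{A(w,z)}\le2k_0+324K^4k_0\le m_1/2$, and the active columns are linearly
independent by A).
\end{proof}

The next lemma is the Harnack inequality. To compensate for a change of $z$, the noise
must be shifted without changing its correlation with the active columns outside $S$.
These columns depend on the noise itself. We therefore reveal the noise in stages, and
correct the shift whenever new columns come close to being active.

\begin{lemma}\label{lem:harnack}
Let $z,z'\in\mathcal Z$ with $\norm{z-z'}_2\le2$. For every function $\psi$ from the
subsets of $\{1,\dots,p\}$ to $[0,B]$,
\[
\E\,\psi(A(w,z))\le e^{288K^2\kappa^2}\bigl(\E\,\psi(A(w,z'))^2\bigr)^{1/2}+3B/m .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: predicting the active set.} Let $J$ be the least integer with
$2^J\ge2\log m$. Write $w=w_0+\dots+w_J$ with independent $w_i\sim N_n(0,a_iI)$, where
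$a_i=2^{-i-1}$ for $i<J$ and $a_J=2^{-J}$. Let $\mathcal F_i$ be generated by
$w_0,\dots,w_{i-1}$. Put $\theta=\theta(w,z)$ and $\theta_i=\E[\theta\mid\mathcal F_i]$.
With $b_i=(3-2^{-i/4})/4$ and $T_{-1}=S$, define for $0\le i\le J$
\[
T_i=T_{i-1}\cup\{j:\abs{U_j^T\theta_i}\ge\kappa b_i\},\qquad D_i=T_i\setminus T_{i-1}.
\]

The variable $\norm{Uh}_2$ has variance at most one, and by Lemma~\ref{lem:sparse} it is
at most $9K\kappa\sqrt{k_0}$ with probability at least $1/2$. Hence
$\norm{\theta_0}_2=\norm{\E\,Uh}_2\le10K\kappa\sqrt{k_0}$. Since $b_0=1/2$,
Lemma~\ref{lem:flat}(a) gives $\abs{T_0}\le s+400K^4k_0\le m_1/2$.

Let $1\le i\le J$. Every $j\in D_i$ satisfies
\[
\abs{U_j^T(\theta_i-\theta_{i-1})}\ge\kappa(b_i-b_{i-1})\ge u_i:=\kappa2^{-i/4}/22 .
\]
Given $\mathcal F_{i-1}$, the vector $\theta_i-\theta_{i-1}$ is a centered
$2^{-i/2}$-Lipschitz function of the standard Gaussian vector $2^{i/2}w_{i-1}$. Apply
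Lemma~\ref{lem:flat}(b) with $u=u_i$ and $k=4^{-i}m_1$. Its condition reads
$\kappa^22^{i/2}\ge64\cdot22^2K^2\log(4^iep/m_1)$, which holds for all $i$ by
\eqref{kappa}. As $2^J\le4\log m$, we obtain
\[
\p(\abs{D_i}>4^{-i}m_1\text{ for some }1\le i\le J)
\le Je^{-m_1/(8\log^2m)}\le1/m .
\]
Similarly, given $\mathcal F_J$, the vector $\theta-\theta_J$ is centered and
$2^{-J/2}$-Lipschitz, so
\[
\p\bigl(\norm{U^T(\theta-\theta_J)}_\infty>\kappa/8\bigr)
\le2pe^{-\kappa^22^J/(128K^2)}\le2p\Bigl(\frac m{ep}\Bigr)^{2^J}\le2/m .
\]
Let $\Omega$ be the event that neither of these failures occurs. Then
$\p(\Omega)\ge1-3/m$.

\emph{Step 2: building the shift.} We construct $\mathcal F_i$-measurable vectors $v_i$
and keep track of the errors $e_i=\kappa(z'-z)-U^T(v_0+\dots+v_i)$. Take $v_0$ from
Lemma~\ref{lem:src}(b) with $T=T_0$ and $x=\kappa(z'-z)$. Then $\norm{v_0}_2\le4K\kappa$,
the error $e_0$ vanishes on $T_0$, and $\norm{e_0}_\infty\le2\kappa/\sqrt{m_1}$.

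For $i\ge1$, set $v_i=0$ if $\abs{D_{i'}}>4^{-i'}m_1$ for some $1\le i'\le i$. Otherwise
$\abs{T_i}\le m_1$, and we take $v_i$ from Lemma~\ref{lem:src}(b) with $T=T_i$ and with
$x$ equal to $e_{i-1}$ on $D_i$ and zero elsewhere. Here
$\norm x_2\le2^{-i}\sqrt{m_1}\norm{e_{i-1}}_\infty$. The new error
$e_i=(e_{i-1}-x)+(x-U^Tv_i)$ vanishes on $T_i$, and by induction
\[
\norm{e_i}_\infty\le(1+2^{-i})\norm{e_{i-1}}_\infty
\le\frac{2\kappa}{\sqrt{m_1}}\prod_{i'\ge1}(1+2^{-i'})\le\frac{6\kappa}{\sqrt{m_1}} .
\]
Each $v_i$ can be chosen as a function of $(T_0,\dots,T_i)$, so it is
$\mathcal F_i$-measurable. In all cases $\norm{v_i}_2\le12K\kappa2^{-i}$. Hence, surely,
\begin{equation}\label{energy}
\mathcal E:=\sum_{i=0}^J\norm{v_i}_2^2/a_i\le576K^2\kappa^2 .
\end{equation}

Let $v=\sum_iv_i$, let $h$ solve \eqref{lin} for $(w,z)$, and suppose that $\Omega$
occurs. We have $U^T(\theta+v)=U^T\theta+\kappa(z'-z)-e_J$. This vector equals
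$\kappa z'$ on $S$ and $U^T\theta$ on $T_J\setminus S$. For $j\notin T_J$ we have
$\abs{U_j^T\theta}<3\kappa/4+\kappa/8$, so $h_j=0$ and
$\abs{U_j^T(\theta+v)}<7\kappa/8+6\kappa/\sqrt{m_1}<\kappa$. Thus the same $h$ satisfies
\eqref{kkt} for $(w+v,z')$, and
\begin{equation}\label{coupling}
A(w+v,z')=A(w,z)\qquad\text{on }\Omega .
\end{equation}

\emph{Step 3: change of measure.} Let
$\Lambda=\exp(-\sum_i\ip{v_i}{w_i}/a_i-\mathcal E/2)$. Successive conditioning shows that
$\Lambda$ is a probability density under which the $w_i+v_i$ are independent
$N_n(0,a_iI)$ vectors. The same computation with $-v_i$ gives
$\E[\Lambda^{-1}e^{-\mathcal E}]=1$, so $\E\Lambda^{-1}\le e^{576K^2\kappa^2}$ by
\eqref{energy}. By the Cauchy--Schwarz inequality,
\begin{align*}
\E\,\psi(A(w+v,z'))
&\le(\E\Lambda^{-1})^{1/2}\bigl(\E\,\Lambda\,\psi(A(w+v,z'))^2\bigr)^{1/2}\\
&\le e^{288K^2\kappa^2}\bigl(\E\,\psi(A(w,z'))^2\bigr)^{1/2}.
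\end{align*}
The lemma follows from \eqref{coupling} and $\p(\Omega)\ge1-3/m$.
\end{proof}

\begin{lemma}\label{lem:sup}
Let $t\ge1$. If $z\in\mathcal Z$ is fixed, put $B=\kappa\sqrt s$. If $z_S$ is uniform on
$\{\pm1\}^S$ and independent of $w$, put
$B=\min\{e^{C\kappa^2}\sqrt t,\ \kappa(st)^{1/4}\}$. In both cases, with probability at
least $1-e^{-2k_0}-4pe^{-t}$,
\[
w\in\W\qquad\text{and}\qquad\norm{h(w,z)}_\infty\le C(\sqrt t+B).
\]
\end{lemma}

\begin{proof}
Fix $j$ and let $f(z)=\E[h_j(w,z)\mid w\in\W]$ for $z\in\mathcal Z$. This function is
odd, because $h(-w,-z)=-h(w,z)$.

\emph{Fluctuations in $w$.} For $w,w'\in\W$, the vector $h(w,z)-h(w',z)$ has at most $m$
nonzero entries, so its norm is at most $K\norm{w-w'}_2$. Extend $h_j(\cdot,z)$ from $\W$
to a $K$-Lipschitz function on $\R^n$. The extension has variance at most $K^2$, so its
mean is within $2K$ of $f(z)$. Therefore
\begin{equation}\label{inw}
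\p\bigl(w\in\W,\ \abs{h_j(w,z)-f(z)}>K(2+\sqrt{2t})\bigr)\le2e^{-t}.
\end{equation}

\emph{Dependence on $z$.} Fix $w\in\W$. By uniqueness and coercivity, $h(w,\cdot)$ is
continuous. Suppose that the active set is $A$ and that $U^T\theta$ has sign vector $\xi$
on $A\setminus S$. Then \eqref{kkt} gives
\[
h_A=(U_A^TU_A)^{-1}\bigl(U_A^Tw-\kappa(z_S,\xi)\bigr),\qquad h_{\comp A}=0 .
\]
The set of $z$ that produce a given pair $(A,\xi)$ is described by linear inequalities.
So $h(w,\cdot)$ is piecewise affine on each segment, and its derivative in the direction
$\delta$ of the segment is $-\kappa(U_A^TU_A)^{-1}\delta_A$ on $A$ and zero elsewhere.
The inverse has operator norm at most $K^2$, so $f$ is $K^2\kappa$-Lipschitz. Since
$f(0)=0$, we get $\abs{f(z)}\le K^2\kappa\sqrt s$. This is the bound needed for fixed
$z$.

\emph{Random signs, first bound.} For $i\in S$, let
$\psi_i(A)=\abs{[(U_A^TU_A)^{-1}]_{ji}}$ if $i,j\in A$ and $\abs A\le m$, and let
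$\psi_i(A)=0$ otherwise. For every $A$,
\begin{equation}\label{row}
\sum_{i\in S}\psi_i(A)^2\le K^4 .
\end{equation}
Let $z_S\in\{\pm1\}^S$, and let $z^{i,x}$ be $z$ with its $i$th entry replaced by $x$.
The formula for the derivative, the bound $\p(w\in\W)\ge1/2$ and Lemma~\ref{lem:harnack}
give
\begin{align*}
\abs{f(z^{i,1})-f(z^{i,-1})}
&\le2\kappa\int_{-1}^1\E\,\psi_i(A(w,z^{i,x}))\,dx\\
&\le4\kappa\Bigl[e^{288K^2\kappa^2}\bigl(\E\,\psi_i(A(w,z))^2\bigr)^{1/2}+3K^2/m\Bigr].
\end{align*}
The active set on the last line no longer depends on $i$. We can therefore square, sum
over $i$ and use \eqref{row}, which gives
\[
\sum_{i\in S}\bigl(f(z^{i,1})-f(z^{i,-1})\bigr)^2\le e^{C\kappa^2}
\qquad\text{for all }z_S\in\{\pm1\}^S .
\]
If this sum is everywhere at most $V$, the logarithmic Sobolev inequality on the cube
gives $\p(\abs{f-\E f}>x)\le2e^{-x^2/V}$ \citep[Theorem 5.3]{boucheron2013}. Since
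$\E f=0$, we have $\abs{f(z)}\le e^{C\kappa^2}\sqrt t$ with probability at least
$1-2e^{-t}$.

\emph{Random signs, second bound.} Each of the sets $\{f\le0\}$ and $\{f\ge0\}$ has
probability at least $1/2$. By the bounded differences inequality, $z$ is within Hamming
distance $\sqrt{s\log2/2}+\sqrt{st/2}\le\sqrt{2st}$ of both, with probability at least
$1-2e^{-t}$. In that case $\abs{f(z)}\le2K^2\kappa(2st)^{1/4}$.

We use the smaller of the two bounds, combine it with \eqref{inw}, and take a union bound
over $j$.
\end{proof}

\subsection{The effect of one dictionary}\label{app:dict}

The dual of \eqref{bp} maximizes $\ip\theta y$ subject to $\norm{X^T\theta}_\infty\le1$
and $\norm{G^T\theta}_\infty\le1$. For a primal solution $(\bh,\gh)$ and a dual solution
$\hat\theta$, write
\[
r=y-X\bh=G\gh,\qquad N=\norm{\gh}_1=\ip{\hat\theta}r,\qquad
\nu=\norm{\gh}_2,\qquad\varrho=\norm{\hat\theta}_2 .
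\]

\begin{lemma}\label{lem:reg}
There is an absolute constant $C_1$ such that, under A), B) and C) and for any fixed
$\beta^0$, the following event $\mathcal R$ has probability at least $1-Ce^{-cm}$: all
primal and dual solutions satisfy
\begin{equation}\label{reg}
\norm r_2\le C_1\sqrt n,\qquad
N\sqrt{\ell/n},\ \varrho\sqrt\ell\in[C_1^{-1},C_1],\qquad
(C_1\sqrt\ell)^{-1}\le\nu\le C_1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $k=\eta m$, where $\eta>0$ is a small constant depending only on $K$. We may assume
$s\le k\le m_1/100$ and $\ell\ge C\log(ep/k)$. By C), $k\ell\le\eta n$. Each event used
below fails with probability at most $Ce^{-cm}$. The first is
$\sqrt n/2\le\norm\epsilon_2\le2\sqrt n$.

\emph{Two facts about $G$.} Let $\norm x_G=\min\{\norm\gamma_1:G\gamma=x\}$, so that
$N=\norm r_G$. The quotient property states that for $q\ge2n$, with probability at least
$1-e^{-cn}$, one has $\norm x_G\le D\norm x_2/\sqrt\ell$ for all $x$, where $D$ is
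absolute (\citealp{wojtaszczyk2010}; \citealp[Chapter 11]{foucart2013}). By duality,
$\norm{G^T\theta}_\infty\le1$ then implies $\norm\theta_2\le D/\sqrt\ell$. Also, with
probability at least $1-2e^{-cn}$, the matrix $G$ satisfies the inequalities in A) with
constant $2$ at order $\lfloor c'n/\ell\rfloor$, for an absolute $c'>0$
\citep[Chapter 9]{foucart2013}. Lemma~\ref{lem:src}(a), applied to $G$ and $\gh$, now
gives
\begin{equation}\label{nu}
\nu\le D'\norm r_2/\sqrt n
\end{equation}
with an absolute constant $D'$.

\emph{A cone condition.} Let $\theta_*$ be the almost surely unique maximizer of
$\ip\theta\epsilon$ subject to $\norm{G^T\theta}_\infty\le1$. The law of $(\epsilon,G)$
is rotation invariant, so the direction of $\theta_*$ is uniform. On an enlarged
probability space it is the direction of a vector $g\sim N_n(0,I)$. With high
probability $\norm g_2\ge\sqrt n/2$ and, by Lemma~\ref{lem:flat}(b), $g$ is
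$(\sqrt\ell/(4D),k)$-flat. Then $\sqrt n\,\theta_*=\alpha g$ with
$0<\alpha\le2D/\sqrt\ell$.

Put $h=\sqrt n(\bh-\beta^0)$ and $x=Uh$, so that $r=\epsilon-x$. By optimality,
$\norm\bh_1+N\le\norm{\beta^0}_1+\norm\epsilon_G$. Moreover
$N\ge\ip{\theta_*}r=\norm\epsilon_G-\ip{\theta_*}x$. With \eqref{flat} we obtain
\begin{equation}\label{cone}
\norm h_1-2\norm{h_S}_1\le\sqrt n\,(\norm\epsilon_G-N)
\le\tfrac12\norm h_1+\tfrac12\sqrt k\,\norm h_2 .
\end{equation}
Hence $\norm h_1\le5\sqrt k\norm h_2$, and $\norm h_2\le4K\norm x_2$ by
Lemma~\ref{lem:src}(a). So $x$ is a multiple of an element of the fixed symmetric set
\[
\mathcal V=\{Uh':\norm{Uh'}_2=1,\ \norm{h'}_2\le4K,\ \norm{h'}_1\le20K\sqrt k\}.
\]
Splitting $U^T\epsilon$ at the level $K\sqrt{2\ell}$ and using \eqref{soft} gives
\[
\E\sup_{v\in\mathcal V}\ip\epsilon v
\le20K^2\sqrt{2k\ell}+8K^2\sqrt{pe^{-\ell}}\le40K^2\sqrt{\eta n}.
\]
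For small $\eta$, Gaussian concentration shows that with high probability this supremum
is at most $\sqrt n/4\le\norm\epsilon_2/2$. Consequently
\begin{equation}\label{angle}
\norm r_2^2\ge\norm\epsilon_2^2+\norm x_2^2-\norm\epsilon_2\norm x_2
\ge\tfrac14(\norm\epsilon_2+\norm x_2)^2 .
\end{equation}

\emph{The size of $N$.} Condition on $\epsilon$. Let $v$ range over
$\mathcal V\cup\{\epsilon/\norm\epsilon_2\}$ and $\gamma$ over the unit sphere of $\R^q$.
Compare the Gaussian processes
\[
v^TG\gamma-2\sqrt\ell\norm\gamma_1
\qquad\text{and}\qquad
\ip{g_1}v+\ip{g_2}\gamma-2\sqrt\ell\norm\gamma_1,
\]
where $g_1,g_2$ are independent standard Gaussian vectors. They have equal means, and the
increments of the second have the larger variances. By the Sudakov--Fernique inequality
and \eqref{soft}, the expected supremum of the first is at most
$40K^2\sqrt{\eta n}+1+2\sqrt q\,e^{-\ell}\le43K^2\sqrt{\eta n}$. This supremum is
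$1$-Lipschitz in $G$, so with high probability it is at most $44K^2\sqrt{\eta n}$. With
\eqref{angle} and \eqref{nu} we get
\[
\norm r_2^2=\ip{\epsilon-x}{G\gh}
\le2\norm r_2\bigl(2\sqrt\ell\,N+44K^2D'\sqrt\eta\,\norm r_2\bigr).
\]
For small $\eta$ this gives $\norm r_2\le8\sqrt\ell\,N$. In the other direction, the
first inequality in \eqref{cone} gives $N\le\norm\epsilon_G+\norm{h_S}_1/\sqrt n$, whence
\[
\sqrt\ell\,N\le D\norm\epsilon_2+4K\sqrt\eta\,\norm x_2
\le D\norm\epsilon_2+64K\sqrt\eta\,\sqrt\ell\,N .
\]
For small $\eta$ we conclude that
$\norm\epsilon_2/2\le\norm r_2\le8\sqrt\ell\,N\le16D\norm\epsilon_2$. This proves the
bounds on $r$ and $N$. Those on $\varrho$ follow from
$N/\norm r_2\le\varrho\le D/\sqrt\ell$. Almost surely at most $n$ of the equalities
$\abs{G_l^T\theta}=1$ hold at any one point. So $\gh$ has at most $n$ nonzero entries and
$\nu\ge N/\sqrt n$. The upper bound on $\nu$ is \eqref{nu}.
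\end{proof}

Let $\mu_\lambda(y)$ be the fitted vector of the Lasso \eqref{lasso}. The next lemma
transfers tail bounds from the Lasso to \eqref{bp} at a polynomial cost.

\begin{lemma}\label{lem:transfer}
Let $1\le\ell\le n$. There is a set $\mathcal G$ of at most $Cn^{5/2}$ pairs
$(\lambda,\bar\nu)$, depending only on $n$ and $q$, with
$c\sqrt{n\ell}\le\lambda\le C\sqrt{n\ell}$ and $0<\bar\nu\le C$, such that for all fixed
$X$ and $y$ and every Borel set $\mathcal B\subset\R^n$,
\[
\p(\mathcal R,\ X\bh\in\mathcal B)
\le Cn^{5/2}\sum_{(\lambda,\bar\nu)\in\mathcal G}
\p\bigl(\mu_\lambda(y+\bar\nu g)\in\mathcal B\bigr),\qquad g\sim N_n(0,I).
\]
\end{lemma}

\begin{proof}
Write $\varphi_{d,\nu}$ for the density of $N_d(0,\nu^2I)$, $\bar\Phi$ for the standard
normal tail function and $\Pi_E$ for the orthogonal projection on a subspace $E$. We use
the Kac--Rice formula \citep[Chapter 6]{azais2009} for a Gaussian affine map $T$ between
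affine spaces of equal dimension, whose linear part $T'$ is almost surely invertible. For
$\psi\ge0$,
\begin{equation}\label{kr}
\E\,\psi(T^{-1}(v),T)=\int p_{T(x)}(v)\,
\E\bigl[\abs{\det T'}\,\psi(x,T)\mid T(x)=v\bigr]\,dx,
\end{equation}
provided $\psi(x,\cdot)$ vanishes unless $T(x)$ has a nondegenerate density $p_{T(x)}$.

\emph{Step 1: faces.} Let $\mathcal P=\{\theta:\norm{X^T\theta}_\infty\le1\}$. Let $F$
range over the relative interiors of its faces, including $\mathcal P$ itself. Given $F$,
let $E$ be its direction space, $d=\dim E$, and $\mathcal N_F\subset E^\perp$ its normal
cone. If $\mu\in\mathcal N_F$ and $\theta\in F$, then $\lambda\theta$ is the projection
of $\mu+\lambda\theta$ on $\lambda\mathcal P$, so $\mu_\lambda(\mu+\lambda\theta)=\mu$.
The sets $\mathcal N_F+\lambda F$ partition $\R^n$. Writing $r=y-\mu$, we obtain
\begin{equation}\label{lassolaw}
\p\bigl(\mu_\lambda(y+\bar\nu g)\in\mathcal B\bigr)
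=\sum_F\int_{\mathcal N_F\cap\mathcal B}\int_F
\lambda^d\varphi_{n,\bar\nu}(\lambda\theta-r)\,d\theta\,d\mu .
\end{equation}

For \eqref{bp}, take a dual solution $\hat\theta$ that is a vertex of the dual polytope,
and let $F$ contain it. Since it is a vertex, the projections on $E$ of the columns with
$\abs{G_l^T\hat\theta}=1$ span $E$. Almost surely, for every $F$, no $d+1$ of the
hyperplanes $G_l^T\theta=\pm1$ meet in the affine hull of $F$. So there are exactly $d$
such columns. Multiply them by the signs of $G_l^T\hat\theta$ to form an $n\times d$
matrix $H$. By complementary slackness, $\mu=X\bh$, $\theta=\hat\theta$ and the absolute
values $\gamma$ of the corresponding entries of $\gh$ satisfy
\begin{equation}\label{system}
\mu+H\gamma=y,\qquad H^T\theta=\mathbf 1,\qquad
\mu\in\mathcal N_F,\quad\gamma\in[0,\infty)^d,\quad\theta\in F,
\end{equation}
and the other entries of $\gh$ vanish. On $\mathcal R$ we have $\gamma\ne0$, so $d\ge1$
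and $y_E:=\Pi_Ey\ne0$.

We take a union bound over $F$ and over the $\binom qd2^d$ choices of columns and signs.
For a fixed choice, $H$ is a standard Gaussian matrix and determines
$(\mu,\gamma,\theta)$. Given $H$, the other columns satisfy $\abs{G_l^T\theta}\le1$ with
probability $(1-\pi_\varrho)^{q-d}$, where $\pi_\varrho=2\bar\Phi(1/\varrho)$.

\emph{Step 2: the density of the solution of \eqref{system}.} Apply \eqref{kr} to
$(\mu,\gamma)\mapsto\mu+H\gamma$ on $E^\perp\times\R^d$. The density factor is
$\varphi_{n,\nu}(r)$ and the Jacobian is $\abs{\det\Pi_EH}$. Given $H\gamma=r$, we can
write $H=r\gamma^T/\nu^2+H'O^T$. Here the columns of $O$ are an orthonormal basis of
$\gamma^\perp$, and $H'$ is an $n\times(d-1)$ standard Gaussian matrix. With
$E'=E\cap y_E^\perp$ and $W=\Pi_{E'}H'$,
\[
\abs{\det\Pi_EH}=\norm{y_E}_2\,\nu^{-1}\abs{\det W}.
\]
The equation $H^T\theta=\mathbf 1$ becomes $\ip r\theta=N$ and
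$H'^T\theta=v:=O^T\mathbf 1$, where $\norm v_2^2=d-N^2/\nu^2\le d-1$. The first equation
defines a slice of the affine hull of $F$, parallel to $E'$ and not containing $0$. Apply
\eqref{kr} to $\theta\mapsto H'^T\theta$ on this slice. The density factor is
$\varphi_{d-1,\varrho}(v)$ and the Jacobian is $\abs{\det W}$.

Given $H'^T\theta=v$, we have $H'=\theta v^T/\varrho^2+\Pi_{\theta^\perp}H''$ with $H''$
standard Gaussian. For $d\ge2$, choose an orthonormal basis of $E'$ whose last $d-2$
vectors are orthogonal to $\theta$. The corresponding rows of $W$ are independent
standard Gaussian vectors. They are independent of the first row, whose expected squared
norm is at most $(d-1)(1+\varrho^{-2})$. Hence
\[
\E\bigl[(\det W)^2\mid H'^T\theta=v\bigr]\le(d-1)!\,(1+\varrho^{-2}).
\]
This also holds for $d=1$, where the determinant is empty.

Finally, write $\gamma=N\omega$ with $\omega$ in the unit simplex, so that
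$d\gamma=N^{d-1}\,dN\,d\omega$. As $N$ varies, the slices sweep out the part of $F$ where
$\ip r\theta>0$. The product of $dN$ and Lebesgue measure on the slice is
$\norm{y_E}_2\,d\theta$. So the density of $(\mu,\theta,\omega)$ is at most
\begin{equation}\label{density}
(d-1)!\,(1+\varrho^{-2})\,\norm{y_E}_2^2\,N^{d-1}\,\nu^{-1}\,
\varphi_{n,\nu}(r)\,\varphi_{d-1,\varrho}(v),
\end{equation}
where now $N=\ip r\theta$ and $\nu=N\norm\omega_2$. With
$r_\perp=r-N\theta/\varrho^2$, the last two factors can be rewritten as
\[
\varphi_{n,\nu}(r)\,\varphi_{d-1,\varrho}(v)
=\varphi_{n,\nu}(r_\perp)\,(2\pi\varrho^2)^{-(d-1)/2}e^{-d/(2\varrho^2)} .
\]

\emph{Step 3: integrating out $\omega$.} Round $\nu$ up to a number $\bar\nu$ of the form
$e^{i/n}$ with $i\in\mathbb Z$. Under \eqref{reg} at most $Cn\log(en)$ values occur, and
$\nu^{-1}\varphi_{n,\nu}(r_\perp)\le e^2\bar\nu^{-1}\varphi_{n,\bar\nu}(r_\perp)$. Fix
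$\mu$, $\theta$ and $\bar\nu$. For every $b>0$,
\begin{align*}
\frac{N^d}d\int\mathbf 1\{N\norm\omega_2\le\bar\nu\}\,d\omega
&\le\operatorname{vol}\{\gamma\ge0:\norm\gamma_1\le N,\ \norm\gamma_2\le\bar\nu\}\\
&\le e^{b^2\bar\nu^2/2+bN/\varrho+d/(2\varrho^2)}
\int_{[0,\infty)^d}e^{-\sum_l(b\gamma_l+1/\varrho)^2/2}\,d\gamma .
\end{align*}
The last integral equals $(\sqrt{2\pi}\,\pi_\varrho/(2b))^d$. Integrate \eqref{density}
over the $\omega$ for which $\nu$ rounds to $\bar\nu$, and multiply by
$\binom qd2^d(1-\pi_\varrho)^{q-d}$. Since
$\binom qd\pi_\varrho^d(1-\pi_\varrho)^{q-d}\le1$, the result is at most
\begin{equation}\label{piece}
\Gamma\,d!\,(b\varrho)^{-d}\,e^{b^2\bar\nu^2/2+bN/\varrho}\,\varphi_{n,\bar\nu}(r_\perp),
\qquad
\Gamma=\frac{C\,(1+\varrho^{-2})\,\varrho\,\norm{y_E}_2^2}{N\bar\nu}.
\end{equation}
As $y_E=\Pi_Er$, the bounds \eqref{reg} give $\Gamma\le C\sqrt n\,\ell^{3/2}\le Cn^2$.

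\emph{Step 4: choosing $\lambda$.} For $\lambda>0$ take $b=d/(\lambda\varrho)$, and put
\[
\xi(\lambda)=\frac{\lambda\varrho-N/\varrho}{\bar\nu}-\frac{d\bar\nu}{\lambda\varrho}.
\]
We have $\norm{\lambda\theta-r}_2^2=\norm{r_\perp}_2^2+(\lambda\varrho-N/\varrho)^2$.
Completing the square shows that \eqref{piece} equals
\[
\Gamma\;\frac{d!\,e^d}{d^d}\;e^{\xi(\lambda)^2/2}\;
\lambda^d\varphi_{n,\bar\nu}(\lambda\theta-r).
\]
The increasing function $\xi$ vanishes at a point $\lambda_*$ between $N/\varrho^2$ and
$N/\varrho^2+\bar\nu\sqrt d/\varrho$. For $\lambda\ge\lambda_*$ we have
$\xi'(\lambda)\le2\varrho/\bar\nu\le2C_1^2$. Thus $\lambda=\lceil\lambda_*\rceil$
satisfies $0\le\xi(\lambda)\le2C_1^2$, and by \eqref{reg} it lies in
$[c\sqrt{n\ell},C\sqrt{n\ell}]$. Since $d!\,e^d/d^d\le e\sqrt n$, the quantity
\eqref{piece} is at most $Cn^{5/2}\lambda^d\varphi_{n,\bar\nu}(\lambda\theta-r)$ for this
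$\lambda$.

Let $\mathcal G$ consist of all pairs formed by an integer $\lambda$ in this interval and
a value $\bar\nu$ from Step 3. It has at most $Cn^2\log(en)$ elements. Bound the term for
the chosen $\lambda$ by the sum over all these integers. Summing over $\bar\nu$ and $F$,
integrating over $(\mu,\theta)$ and using \eqref{lassolaw} proves the lemma.
\end{proof}

\subsection{End of the proof}\label{app:end}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $z=\sign(\beta^0)$. Let $\mathcal B$ be the closed set of vectors $\mu$ that have a
representation $\mu=X\beta$ of minimal $\ell_1$-norm with
$\norm{\beta-\beta^0}_\infty\ge\tau_0$. A solution $\bh$ of \eqref{bp} is a minimal
representation of $X\bh$, and the Lasso solutions are exactly the minimal representations
of the Lasso fit.

Fix $(\lambda,\bar\nu)\in\mathcal G$. Then $y+\bar\nu g=X\beta^0+\tilde\sigma w$, where
$\tilde\sigma=(1+\bar\nu^2)^{1/2}\in[1,C]$ and $w\sim N_n(0,I)$ is independent of $z$.
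The number $\kappa=\lambda/(\tilde\sigma\sqrt n)$ satisfies $c\ell\le\kappa^2\le C\ell$,
so \eqref{kappa} holds when $C_0$ is large and $c_0$ is small. Apply
Lemma~\ref{lem:sup} with $10t$ in place of $t$, noting that $e^{\ell}=q/n$. For large
$C_0$, with probability at least $1-e^{-2k_0}-4pe^{-10t}$,
\[
w\in\W\qquad\text{and}\qquad
\tilde\sigma\norm{h(w,z)}_\infty/\sqrt n<\tau_0<\beta^0_{\min}.
\]
On this event $\beta^0+\tilde\sigma h(w,z)/\sqrt n$ has signs $z$ on $S$. By \eqref{kkt}
it solves the Lasso for the response $y+\bar\nu g$. It is the only solution, since all
solutions have the same fit and are supported in $A(w,z)$, whose columns are linearly
independent. Hence $\mu_\lambda(y+\bar\nu g)\notin\mathcal B$.

Call a dictionary \emph{bad} if $\mathcal R$ fails or $X\bh\in\mathcal B$. Apply
Lemma~\ref{lem:reg} given $z$ and Lemma~\ref{lem:transfer} given $(z,\epsilon)$, and take
expectations. Each dictionary is bad with probability at most
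\[
Ce^{-cm}+Cn^5\bigl(e^{-2k_0}+4pe^{-10t}\bigr)\le e^{-t}/2,
\]
because $1/c_0\le n\le p\le e^t$ and $t\le c_0m$ with $c_0$ small. By Markov's
inequality, with probability at least $1-e^{-t}$ fewer than half of the $M$ dictionaries
are bad. The others satisfy $\norm{\bh^{(k)}-\beta^0}_\infty\le\tau_0$ and
$\sqrt{\ell/n}\,\norm{\gh^{(k)}}_1\in[C_1^{-1},C_1]$. The medians inherit these bounds,
which proves \eqref{conclusion}.

On this event $\abs{\bh^{\ell_1}_j}\le\tau_0$ for $j\notin S$, while
$z_j\bh^{\ell_1}_j\ge\beta^0_{\min}-\tau_0$ for $j\in S$. Every threshold in
$[\tau_0,\beta^0_{\min}-\tau_0)$ therefore recovers the signs.
\end{proof}

\section{Proof of Proposition~\ref{example}}\label{app:ex}

Take $\sigma=1$ and let $X^\delta$ be block diagonal with two blocks. The first is square
of size $s+1$. In terms of the standard basis $\mathbf e_1,\dots,\mathbf e_{s+1}$, its
columns are
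\[
\sqrt n\,\mathbf e_1,\ \dots,\ \sqrt n\,\mathbf e_s,\qquad
\sqrt n\Bigl(\frac{\mathbf e_2+\dots+\mathbf e_s}{2\sqrt{s-1}}
+\frac{\sqrt3}2\,\mathbf e_{s+1}\Bigr).
\]
Its Gram matrix has eigenvalues in $[n/2,3n/2]$. For the second block, start from a
standard Gaussian matrix of size $(n-s-2)\times(p-s-1)$. Since $m\log(ep/m)\le n/C_0$,
some realization has all singular values of its $m$-column submatrices in
$[\sqrt n/2,3\sqrt n/2]$, and has full row rank after the row $(\delta,0,\dots,0)$ is
appended. The second block is this realization with that last row.

Then $X^\delta$ has rank $n$ and satisfies A) with $K=2$. Every vector in its kernel
vanishes on $S^0$, which gives the stable null space property. Note also that
$X_{s+1}^TX_{S^0}(X_{S^0}^TX_{S^0})^{-1}z=\zeta/2$. For large $s$, the irrepresentable
condition thus fails for a positive proportion of the sign patterns.

\begin{proof}[Proof of (a)]
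The first and last equations of $y=X^\delta\beta$ force
$\beta_1=\beta^0_1+\epsilon_1/\sqrt n$ and $\beta_{s+2}=\epsilon_n/\delta$. Sign recovery
requires $\abs{\beta_1}>\abs{\beta_{s+2}}$, and the probability of this tends to zero
with $\delta$.
\end{proof}

\begin{proof}[Proof of (b)]
By symmetry, assume $\zeta>0$. Fix $(\lambda,\bar\nu)\in\mathcal G$ and define
$\tilde\sigma,w,\kappa$ as in Section~\ref{app:end}. Write a Lasso solution for
$y+\bar\nu g$ as $\beta=\beta^0+\tilde\sigma h/\sqrt n$, and let $\theta=w-Uh$. Since
$\norm{U^T\theta}_\infty\le\kappa$ and the first block is well conditioned, the first
$s+1$ entries of $h$ are bounded by $C(\norm w_2+\kappa\sqrt{s+1})$, whatever $\beta^0$
is. Choose $\abs{\beta^0_2},\dots,\abs{\beta^0_s}$ so large that, for every pair in
$\mathcal G$, with probability at least $1-Cp^{-10}$ these coordinates keep their signs
and $\abs{w_1},\abs{w_{s+1}}\le5\sqrt{\log p}$.

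On this event $\theta_i=\kappa z_i$ for $2\le i\le s$, so
\[
\kappa\ge U_{s+1}^T\theta=\frac{\kappa\zeta}2+\frac{\sqrt3}2\,w_{s+1}-\frac34\,h_{s+1}.
\]
As $\zeta\ge C\sqrt{\log p}$, it follows that $h_{s+1}\ge\kappa\zeta/2$. Hence
$\beta_{s+1}\ge3b$, where $b=c\zeta\sqrt{\ell/n}$ for a small absolute constant $c$. Set
$\abs{\beta^0_1}=b$, which we may assume is the smallest magnitude. The first column is
orthogonal to all the others, so $\beta_1$ is obtained by soft thresholding, and
$\abs{\beta_1}\le b+\tilde\sigma\abs{w_1}/\sqrt n\le2b$ if $C$ is large.

The coefficients $\beta_1$ and $\beta_{s+1}$ are linear functions of the fit $X\beta$.
Apply Lemmas~\ref{lem:reg} and~\ref{lem:transfer} to the set of fits for which
$\beta_{s+1}<3b$ or $\abs{\beta_1}>2b$. A given dictionary produces such a fit with
probability at most $Ce^{-cm}+Cn^5p^{-10}\le1/(2p)$. By Markov's inequality, with
probability at least $1-1/p$ the medians satisfy
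$\bh^{\ell_1}_{s+1}\ge3b>\abs{\bh^{\ell_1}_1}$. Since $1\in S^0$ and $s+1\notin S^0$, no
threshold recovers the signs.
\end{proof}

\end{document}
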